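# The Price of Fisher Inconsistency for Multi-hinge Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-versus-rest, Weston–Watkins and Crammer–Singer support vector machines use losses that are not Fisher consistent. We determine what this costs in prediction error when the kernel is fixed. For the Laplace kernel on the $d$-dimensional torus, with $d$ large, the worst-case limiting excess error of each machine is of exact order $d^{-1/2}$. One choice of regularization attains this order, and no vanishing regularization sequence does better. For Matérn kernels of smoothness at most one the order is $\sqrt{1-\rho}$ as $\rho\to1$, where $\rho$ is the usual entropy parameter. The upper bound follows from a finite-sample moment bound and adapts to the unknown margin.

**Keywords:** multi-hinge classification, one-versus-rest, Fisher consistency, moment bound, Moreau envelope

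## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\sim P$, where $Y\in\{1,\dots,m\}$ and $m\ge3$. Write $Q$ for the law of $X$, $P_n$ and $Q_n$ for the empirical measures, and $p_j(x)=P(Y=j\mid X=x)$. A score $f=(f_1,\dots,f_m)$ predicts a class $j_f(x)$ maximizing $f_j(x)$, with ties broken arbitrarily. Its excess prediction error is

$$\mathcal R(f)=\int \mathrm{reg}_f\,dQ,\qquad \mathrm{reg}_f(x)=\max_jp_j(x)-p_{j_f(x)}(x).$$

We study the one-versus-rest (OvR) loss and the losses of Weston and Watkins (1999, WW) and Crammer and Singer (2001, CS). In this order, $l(y,w)$ is

$$(1-w_y)_++\sum_{j\ne y}(1+w_j)_+,\qquad \sum_{j\ne y}(1+w_j-w_y)_+,\qquad \max_{j\ne y}(1+w_j-w_y)_+ .$$

Scores take values in $\mathcal V$, which is $\mathbb R^m$ for OvR and the zero-sum hyperplane otherwise. The components of $f$ belong to the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and the support vector machine (SVM) is

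$$\hat f_n=\arg\min_f\Big\{\frac1n\sum_{i=1}^n l(Y_i,f(X_i))+\frac\lambda2\|f\|_k^2\Big\},\qquad \|f\|_k^2=\sum_j\|f_j\|_k^2. \tag{1}$$

None of the three losses is Fisher consistent (Lee, Lin, and Wahba, 2004; Zhang, 2004; Tewari and Bartlett, 2007). For example, when no class has a majority, the OvR risk is minimized by $(-1,\dots,-1)$. This motivated the loss of Lee, Lin, and Wahba, for which Tarigan and van de Geer (2008) proved a moment bound with rate $n^{-\kappa/(2\kappa-1+\rho)}$. Here $\kappa$ is the margin parameter, and the $\delta$-entropy of the model is of order $\delta^{-2\rho}$.

The inconsistent machines nevertheless work well in practice (Rifkin and Klautau, 2004). Glasmachers (2010) claimed universal consistency of CS, but withdrew the claim in an erratum. Doğan, Glasmachers, and Igel (2016), the closest earlier work, prove consistency of OvR and WW in a hyperparameter regime where they reduce to kernel density rules with shrinking bandwidth. These results do not say how far (1) stays from the Bayes error when the kernel is fixed and $X$ has a density. We answer that question with matching upper and lower bounds.

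The mechanism is that the high frequencies of the kernel replace the loss by a smoothed version.

**Definition of the smoothed loss.** *For $\epsilon>0$, the Moreau envelope of $l$ and its gradient are*

$$l_\epsilon(y,w)=\min_{z\in\mathcal V}\Big\{l(y,z)+\frac{|w-z|^2}{2\epsilon}\Big\},\qquad g_\epsilon(y,w)=\nabla_w l_\epsilon(y,w).$$

The gradient $g=g_\epsilon(y,w)$ is $1/\epsilon$-Lipschitz, has norm at most $m$, and belongs to $\partial l(y,w-\epsilon g)$. Any amount of smoothing restores Fisher consistency.

**Lemma 1.** *If $p$ is a probability vector and $w_j=\max_iw_i$, then*

$$\max_ip_i-p_j\le\sqrt2\max(1,\epsilon)\Big|\sum_yp_y\,g_\epsilon(y,w)\Big|.$$

In regression it is known that a spectral tail acts as a ridge (Liang and Rakhlin, 2020; Bartlett et al., 2020; Barzilai and Shamir, 2024). Moreau envelopes occur in high-dimensional M-estimation (El Karoui et al., 2013), and Wang, Muthukumar, and Thrampoulidis (2021) relate overparameterized multiclass SVMs to interpolation.

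Laplace kernel interpolation is inconsistent in fixed dimension (Rakhlin and Zhai, 2019). Mallinar et al. (2022) predict, non-rigorously, that its excess squared error has order $1/d$. Haas et al. (2023) note that the available inconsistency proofs do not readily give the dependence on $d$. We need that dependence for nonsmooth losses and at every level of regularization.

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, each followed by its supporting lemmas. The lemmas that concern only the losses are proved in the Appendix.

## 2. The Price of Inconsistency

In the main theorem, $X$ takes values in the torus $\mathbb R^d/\mathbb Z^d$.

**Condition K** (Kernel). *The kernel is translation invariant. Its Fourier coefficients $\hat k(\omega)$, $\omega\in2\pi\mathbb Z^d$, are positive and asymptotic to a positive multiple of $|\omega|^{-d-a}$, where $0<a\le2$.*

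This covers the periodized Matérn kernel of smoothness $a/2$, with any bandwidth. The Laplace kernel has $a=1$. The RKHS is a Sobolev space with entropy parameter $\rho=d/(d+a)$. We put

$$\theta=a/d=(1-\rho)/\rho .$$

**Condition D** (Density). *$Q$ has a density $q\le B^d$, where $B\ge1$.*

**Condition M** (Margin). *For some $\kappa>1$ and $C_M>0$, the gap $\Delta(x)$ between the two largest $p_j(x)$ satisfies $Q(\Delta\le z)\le C_Mz^{1/(\kappa-1)}$ for all $z>0$.*

**Theorem 2.** *There are constants $\theta_0,c>0$ depending only on $m$, and $C$ depending only on $m$ and $B$, such that the following holds for each of the three losses. Assume Condition K with $\theta\le\theta_0$.*

*(i) For a constant $\lambda_0=\lambda_0(k,m,B)$, the choice $\lambda_n=\lambda_0n^{-1/\rho}$ gives*

$$\limsup_{n\to\infty}\mathbb E\,\mathcal R(\hat f_n)\le C\sqrt\theta$$

*for every $P$ satisfying Condition D. Under Condition M in addition, the bound improves to $C'\theta^{\kappa/(2\kappa-1)}$, where $C'$ also depends on $C_M$.*

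*(ii) There are two distributions $P',P''$, with $X$ uniform and independent of $Y$, such that every sequence $\lambda_n\to0$ satisfies*

$$\liminf_{n\to\infty}\ \max_{P\in\{P',P''\}}\mathbb E\,\mathcal R(\hat f_n)\ge c\sqrt\theta .$$

*Consequently, with the supremum taken over the distributions satisfying Condition D,*

$$\inf_{\lambda_n\to0}\ \sup_P\ \limsup_{n\to\infty}\ \mathbb E\,\mathcal R(\hat f_n)\asymp\sqrt{1-\rho}.$$

Part (i) assumes no smoothness of the $p_j$ and no majority class. Part (ii) covers slowly vanishing regularization as well as nearly hard margins. Complexity thus has opposite effects in the two theories: a larger $\rho$ worsens the rate bound for the consistent loss, but reduces the limiting error of the inconsistent ones.

Part (i) follows from a bound that holds on any input space. Let $v(x)$ be a measurable minimizer of

$$\sum_yp_y(x)\operatorname{dist}^2\big(w,\{l(y,\cdot)=0\}\big)\quad\text{over}\quad w\in\mathcal B=\{w\in\mathcal V:\max_j|w_j|\le m\}.$$

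For OvR one can take $v_j=2p_j-1$. Put $\epsilon_0=4m^2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $Q$.

**Theorem 3** (Moment bound). *Let $k=k^\flat+k^\sharp$ be a sum of bounded measurable positive semidefinite kernels with separable RKHSs, where $k^\flat$ has finite rank. Let $T^\flat,T^\sharp$ be their integral operators on $L_2(Q)$. Suppose that $\|T^\sharp\|\le\lambda/256$ and*

$$\epsilon(x):=\frac{k^\sharp(x,x)}{n\lambda}\in[\epsilon_0,\epsilon_1]\quad\text{for all }x.$$

*Then, with $C$ depending only on $m$ and $\epsilon_1$,*

$$\mathbb E\int\mathrm{reg}_{\hat f_n}^2dQ\le C\Big[\inf_f\big\{\|f-v\|_2^2+\lambda\|f\|_k^2\big\}+\frac{1+\log\det(I+T^\flat/\lambda)+\|T^\sharp/\lambda\|_{HS}^2}{n}\Big].$$

**Remark.** In Theorem 2, $n\to\infty$ at fixed $d$, the sequence $\lambda_n$ is deterministic, and there is no unpenalized offset. The theorem does not cover $\theta>\theta_0$ or smoother kernels such as the Gaussian.

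**Notation and tools.** Below, $c$ and $C$ denote positive constants that depend only on $m$, and in Section 3 also on $\epsilon_1$ or $B$. The unit vectors of $\mathbb R^m$ are $e_j$, and $\|u\|_n^2=n^{-1}\sum_i|u_i|^2$. The RKHS norms of the two parts of a kernel are $\|\cdot\|_\flat$ and $\|\cdot\|_\sharp$. Recall that $\|f\|_k^2$ is the minimum of $\|f^\flat\|_\flat^2+\|f^\sharp\|_\sharp^2$ over $f=f^\flat+f^\sharp$. Unless a decomposition is specified, we use the minimizing one.

We use three standard inequalities.

- *Contraction* (Meir and Zhang, 2003; Maurer, 2016). For $L$-Lipschitz functions $\psi_i$ and any set of tuples $(b,w_1,\dots,w_n)$,
$$\mathbb E\sup\Big\{b+\sum_i\sigma_i\psi_i(w_i)\Big\}\le\mathbb E\sup\Big\{b+\sqrt2L\sum_i\langle\boldsymbol\sigma_i,w_i\rangle\Big\},$$
where the $\sigma_i$ and the coordinates of the $\boldsymbol\sigma_i$ are independent random signs.
- *Burkholder–Rosenthal.* A centered martingale with increments at most $b$ and predictable variation at most $s^2$ has $L_p$ norm at most $C_p(s+b)$.
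- *Decoupling* (de la Peña, 1992). For independent $Z_i$ and $p\ge1$, the $L_p$ norm of $\sum_{i\ne j}h(Z_i,Z_j)$ is at most an absolute constant times that of $\sum_{i\ne j}h(Z_i,Z_j')$, where $(Z_j')$ is an independent copy.

## 3. Proof of the Upper Bounds

**Proof of Theorem 3.** We always smooth with $\epsilon=\epsilon(x)$. Put

$$\xi(x,y)=g_\epsilon(y,v(x)),\qquad u_f(x,y)=g_\epsilon(y,f(x))-\xi(x,y),\qquad \xi_i=\xi(X_i,Y_i).$$

By Lemma 5 below, $\mathbb E[\xi_i\mid X_i]=0$. Apply Lemma 4 below with $K=k^\sharp/\lambda$, $\eta=1/32$ and $b=2m$, and let $\mathcal E$ and $Z$ be as given there.

*Step 1: eliminating the high frequencies.* Let $l^*$ be the convex conjugate of $l$ in its second argument. Its domain lies in the ball of radius $m$. For $f$ in the RKHS of $k^\flat$, duality gives

$$\Psi(f):=\min_h\Big\{P_nl(f+h)+\frac\lambda2\|h\|_\sharp^2\Big\}
=\max_g\Big\{\frac1n\sum_i\Big[\langle g_i,f(X_i)\rangle-l^*(Y_i,g_i)-\frac{\epsilon(X_i)}2|g_i|^2\Big]-\frac12\mathcal E(g)\Big\}.$$

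Without the term $\mathcal E(g)$, the maximand is 1-strongly concave for $\|\cdot\|_n$. Its maximum is then $P_nl_\epsilon(f)$, attained at $g^f=\xi+u_f$. Let $\hat g$ be a maximizer with that term included. Evaluating at $g^f$ and at $\hat g$, and using Lemma 4, we obtain

$$-\eta P_n|u_f|^2-Z\le\Psi(f)-P_nl_\epsilon(f)\le\eta P_n|u_f|^2+Z-\tfrac14\|\hat g-g^f\|_n^2. \tag{2}$$

Write $\hat f_n=\hat f^\flat+\hat f^\sharp$ and $\hat u=u_{\hat f^\flat}$, and let $A$ be the infimum in the theorem. For any $f$ we have $\|f^\sharp\|_2^2\le\lambda\|f\|_k^2$, $|u_f|\le|f-v|$ and $P[l_\epsilon(f)-l_\epsilon(v)]\le\|f-v\|_2^2$. The function $\hat f^\flat$ minimizes $\Psi+\frac\lambda2\|\cdot\|_\flat^2$. Comparing it with $f^\flat$ by means of (2) gives

$$\mathbb E\Big[P_n\big(l_\epsilon(\hat f^\flat)-l_\epsilon(v)\big)+\frac\lambda2\|\hat f^\flat\|_\flat^2\Big]\le\eta\,\mathbb EP_n|\hat u|^2+CA+2\mathbb EZ. \tag{3}$$

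*Step 2: the low frequencies.* We use Gaussian perturbation, in the PAC-Bayesian manner of Audibert and Catoni (2011). Let $\delta_f$ be the truncated excess loss of Lemma 5. The function $\delta_f-|u_f|^2/8$ has mean at least $P|u_f|^2/8$ and absolute value at most $C|u_f|\le 2mC$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, there is a constant $c_1>0$ such that every fixed $f$ satisfies

$$\mathbb E\exp(c_1nW_f)\le1,\qquad W_f=\tfrac1{16}P|u_f|^2+\tfrac18P_n|u_f|^2-P_n\delta_f .$$

The variational formula for relative entropy now gives $\mathbb E\int W_f\,d\hat\pi\le\mathbb E\,\mathrm{KL}(\hat\pi\|\pi)/(c_1n)$ for fixed $\pi$ and data-dependent $\hat\pi$.

Let $\Sigma$ represent $\|f\|_2^2$ on the $\mathcal V$-valued RKHS of $k^\flat$, and take

$$\pi=N\big(0,(c_1n\lambda)^{-1}I\big),\qquad \hat\pi=N\big(\hat f^\flat,(c_1n)^{-1}(\lambda+\Sigma)^{-1}\big).$$

With $\Lambda=n^{-1}\log\det(I+T^\flat/\lambda)$, we have $\mathrm{KL}/(c_1n)\le\frac\lambda2\|\hat f^\flat\|_\flat^2+C\Lambda$. The total variance $s^2(x)$ of $f(x)$ under $\hat\pi$ is nonrandom, and $Qs^2\le C\Lambda$ because $t/(1+t)\le\log(1+t)$. Smoothness of $l_\epsilon$ gives, pointwise,

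$$\int\delta_f\,d\hat\pi\le l_\epsilon(\hat f^\flat)-l_\epsilon(v)+s^2,\qquad\int|u_f|^2d\hat\pi\ge\tfrac12|\hat u|^2-s^2 .$$

Combining these facts with (3) yields

$$\mathbb EP|\hat u|^2+\mathbb EP_n|\hat u|^2\le C(A+\Lambda+\mathbb EZ). \tag{4}$$

*Step 3: the high frequencies at a new point.* Put $h^g=-(n\lambda)^{-1}\sum_ig_ik^\sharp(X_i,\cdot)$. Then $\hat f^\sharp=h^\xi+h^{\hat g-\xi}$, where $\hat g$ is the maximizer for $f=\hat f^\flat$. Since the $\xi_i$ are conditionally centered, $\mathbb E\|h^\xi\|_2^2\le C\|T^\sharp/\lambda\|_{HS}^2/n$. By Lemma 4 and (2),

$$\|h^{\hat g-\xi}\|_2^2\le\lambda\|h^{\hat g-\xi}\|_\sharp^2\le\epsilon_1\|\hat g-\xi\|_n^2+\mathcal E(\hat g-\xi)\le C(P_n|\hat u|^2+Z).$$

Lemma 1 gives $\int\mathrm{reg}^2_{\hat f_n}dQ\le C(P|\hat u|^2+\|\hat f^\sharp\|_2^2)$, and (4) completes the proof. ■

**Proof of Theorem 2(i).** Order the real Fourier basis $\varphi_1,\varphi_2,\dots$ by decreasing eigenvalues $\mu_j$ of $k$, keeping each sine next to its cosine. Let $v_d$ be the volume of the unit ball and $N(\omega)=v_d(|\omega|/2\pi)^d$. A constant factor in $k$ can be absorbed into $\lambda$, so from now on we assume

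$$\hat k(\omega)\sim\theta N(\omega)^{-1-\theta},\qquad\mu_j\sim\theta j^{-1-\theta},\qquad\sum_{j>V}\mu_j\varphi_j(x)^2\sim V^{-\theta}\ \text{ uniformly in }x. \tag{5}$$

Let $\mu_j(Q)$ be the eigenvalues of $k$ on $L_2(Q)$. Weyl's law for a bounded weight (Widom, 1963; Birman and Solomyak, 1970) states that $\mu_j(Q)/\mu_j\to(\int q^\rho dx)^{1/\rho}$. This limit is at most 1 by Jensen's inequality.

Take $\lambda=B^{-a}n^{-1-\theta}/(2\epsilon_0)$. On the span of $\{\varphi_j:\theta n<j\le B^dn\}$, diagonalize $\|f\|_2^2$ with respect to the RKHS norm. Let $k^\flat$ be the kernel of the subspace spanned by $\{\varphi_j:j\le\theta n\}$ and by the eigenvectors with eigenvalue above $\lambda/512$.

By (5) and $\theta^{-\theta}<3/2$, for large $n$ we have $\epsilon_0\le\epsilon(x)\le3B^2\epsilon_0$. For small $\theta_0$ we also have

$$\|T^\sharp\|\le\lambda/512+B^d\mu_{\lfloor B^dn\rfloor}\le\lambda/512+3\epsilon_0\theta\lambda\le\lambda/256 .$$

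The $j$-th eigenvalues of $T^\flat$, of $T^\sharp$ and of the diagonalized form are at most $\mu_j(Q)$. Apart from a fixed number of indices, $\mu_j(Q)/\lambda\le(C\theta n/j)^{1+\theta}$. Hence $k^\flat$ has rank at most $C\theta n$, and

$$\log\det(I+T^\flat/\lambda)+\|T^\sharp/\lambda\|_{HS}^2\le C\theta n+O(\log n).$$

The infimum in Theorem 3 tends to zero because the RKHS is dense in $L_2(Q)$. Thus $\limsup_n\mathbb E\int\mathrm{reg}^2_{\hat f_n}dQ\le C\theta$, and the Cauchy–Schwarz inequality gives the first claim.

A nonzero regret is at least $\Delta$, so $\mathcal R(f)\le zQ(\Delta\le z)+z^{-1}\int\mathrm{reg}_f^2\,dQ$. Taking $z=\theta^{(\kappa-1)/(2\kappa-1)}$ gives the second claim. ■

The next lemma is a localized cut-norm bound for random kernel matrices. Its proof adapts the decoupling and symmetrization method of Rudelson and Vershynin (2007).

**Lemma 4.** *Let $0<\eta\le1$. Let $K$ be a bounded symmetric kernel whose operator $T$ on $L_2(Q)$ satisfies $\|T\|\le\eta/8$. Let $\xi_i=\xi(X_i,Y_i)\in\mathcal V$ satisfy $|\xi_i|\le b$ and $\mathbb E[\xi_i\mid X_i]=0$. Put*

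$$\mathcal E(g)=n^{-2}\sum_{i\ne j}K(X_i,X_j)\langle g_i,g_j\rangle .$$

*There is a random variable $Z\ge0$ with $\mathbb EZ\le C_{m,b}(1+\|T\|_{HS}^2)/(\eta n)$ such that*

$$\max\{|\mathcal E(u)|,|\mathcal E(\xi+u)|\}\le\eta\|u\|_n^2+Z\quad\text{whenever }\max_i|u_i|\le b.$$

**Proof.** We first bound $\pm\mathcal E(u)-\frac\eta2\|u\|_n^2$. It suffices to treat the plus sign and scalars $|u_i|\le1$. For measures $\mu,\mu'$ define

$$\Gamma(\mu,\mu';s,t)=\sup_{|u|,|w|\le1}\Big\{4\iint K(x,x')u(x)w(x')\,d\mu\, d\mu'-s\,\mu(u^2)-t\,\mu'(w^2)\Big\}.$$

For a uniformly random index set $I$ we have $\sum_{i\ne j}=4\mathbb E_I\sum_{i\in I,j\notin I}$. So the expected supremum in question is at most $\mathbb E\Gamma(Q_n,Q_n';\eta/2,\eta/2)$, where $Q_n'$ is an independent copy of $Q_n$.

Maximizing over $u$ turns the terms involving $u$ into $\mu(\psi(F_w))$. Here $F_w=4\int K(\cdot,x')w(x')\,d\mu'$, and $\psi(z)=\max_{|u|\le1}(uz-su^2)$ is 1-Lipschitz. For $\mu'=Q_n'$ or $\mu'=Q$, symmetrization and contraction give

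$$\mathbb E\Gamma(Q_n,\mu';s,t)-\mathbb E\Gamma(Q,\mu';s,t/2)\le\mathbb E\sup_w\Big\{\frac Cn\sum_i\sigma_iF_w(X_i)-\frac t2\mu'(w^2)\Big\}\le\frac{C\|T\|_{HS}^2}{tn}.$$

The last step maximizes pointwise in $w$. Apply this once to each argument of $\Gamma$. What remains is $\Gamma(Q,Q;\eta/4,\eta/4)$, which is zero because $4\|T\|\le\eta/2$.

Finally, write $\mathcal E(\xi+u)=\mathcal E(\xi)+\frac2n\sum_i\langle u_i,\zeta_i\rangle+\mathcal E(u)$, with $\zeta_i=n^{-1}\sum_{j\ne i}K(X_i,X_j)\xi_j$. The middle term has absolute value at most $\frac\eta2\|u\|_n^2+\frac2\eta\|\zeta\|_n^2$. Centering gives $\mathbb E|\zeta_i|^2\le b^2\|T\|_{HS}^2/n$ and $\mathbb E\,\mathcal E(\xi)^2\le2b^4\|T\|_{HS}^2/n^2$. ■

**Lemma 5.** *If $\epsilon(x)\in[\epsilon_0,\epsilon_1]$, then $v(x)$ minimizes $\sum_yp_y(x)l_\epsilon(y,\cdot)$ over $\mathcal V$. Moreover, there is $M=M(m,\epsilon_1)$ such that $\delta_f=\min\{l_\epsilon(f),M\}-l_\epsilon(v)$ satisfies $P\delta_f\ge\frac14P|u_f|^2$ and $|\delta_f|\le C|u_f|$ for all $f$.*

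## 4. Proof of the Lower Bound

We show that the rescaled SVM is close to an explicit linear statistic whose fluctuations have order $\sqrt\theta$. Throughout, $Q$ is uniform, $\theta$ is small in terms of $m$, and $n$ is large in terms of $m$, $k$ and the sequence $(\lambda_n)$. We call a random variable *negligible* if its expected absolute value is at most $C\theta^{13/12}$.

**Proof of Theorem 2(ii).**

*Step 1: rescaling.* Put $\nu=\theta^{3/4}$ and $V=\lfloor\nu n\rfloor$. Define $k^\sharp$ by the Fourier coefficients $\min(\hat k,\mu_V)$, and let $k^\flat=k-k^\sharp$. Set

$$\gamma=k^\sharp(x,x)\sim(1+\theta)V^{-\theta},\qquad\epsilon=\gamma/(n\lambda),\qquad\bar\epsilon=\min(\epsilon,1).$$

Let $K,K^\flat,K^\sharp$ be the three kernels multiplied by $n/\gamma$. In this section, RKHS norms refer to these rescaled kernels. Note that $K^\sharp(x,x)=n$. By (5), the eigenvalues $\beta_j=n\mu_j/\gamma$ satisfy

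$$\begin{gathered}\theta\le\beta_V\le\theta^{1/4},\qquad\|K^\sharp(x,\cdot)\|_2^2\le3\theta^{5/4}n,\qquad 1+\beta_j\le3(V/j)^2\quad(j\le V),\\ \sum_j\min(1,\beta_j^2)\le C\theta n,\qquad\#\{j:\beta_j\ge2\}\ge c\theta n.\end{gathered} \tag{6}$$

For this $\epsilon$, take $p^s$, $v$, $\xi(y)$, $D(y)$ and $\tilde l$ from Lemma 6 below. Put $e=e_1-e_2$. Let $Y$ be independent of $X$, with law

$$p=p^s+\sqrt\theta\,e .$$

The two values of $s$ define $P'$ and $P''$. Predicting any class other than 1 has regret at least $\sqrt\theta$.

Write $\xi_i=\xi(Y_i)$, $D_i=D(Y_i)$, $\bar\xi=\mathbb E\xi_i$ and $\bar D=\mathbb ED_i$. Then $|\bar\xi|\le C\sqrt\theta$ and $\bar D\succeq cI$.

Substitute $f=v+\bar\epsilon F$ in (1) and multiply by $\epsilon/\bar\epsilon^2$. Up to an additive term that does not involve $F$, the objective becomes

$$J(F)=\frac1n\sum_i\tilde l(Y_i,F(X_i)+\xi_i)+\frac12\|F\|_K^2+\Big\langle\pi_n,\int F\Big\rangle,\qquad\pi_n=\frac{\max(\lambda,\gamma/n)}{\hat k(0)}\,v\to0 .$$

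Denote its minimizer by $\hat F$.

Define $\mathcal E$ as in Lemma 4 with the kernel $K^\sharp$, and put $h^r=-n^{-1}\sum_ir_iK^\sharp(X_i,\cdot)$. For $r=\xi+u$ and any $F^\flat,F^\sharp$, completing the square gives

$$\begin{aligned}P_n\langle r,F^\flat+F^\sharp+\xi\rangle+\tfrac12\|F^\sharp\|_\sharp^2={}&\tfrac12\|\xi\|_n^2+P_n\big[\langle\xi+u,F^\flat\rangle-\tfrac12|u|^2\big]\\&-\tfrac12\mathcal E(r)+\tfrac12\|F^\sharp-h^r\|_\sharp^2 .\end{aligned} \tag{7}$$

*Step 2: the linear statistic.* Let $\Phi$ minimize

$$L(F)=P_n\langle\xi,F\rangle+\tfrac12\int\langle F,\bar DF\rangle+\tfrac12\|F\|_\flat^2$$

over the RKHS of $K^\flat$. Then $\Phi=-n^{-1}\sum_iS(\cdot-X_i)\xi_i$. The matrix kernel $S$ has multiplier $(\bar D+(\beta_j-\beta_V)^{-1}I)^{-1}$ on the modes with $\beta_j>\beta_V$, and zero on the others.

By (6), $\|S\|_2^2\le C\theta n$ and $\|S\|_\infty\le C\nu n$. It follows that

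$$|\mathbb E\Phi(x)|\le C\sqrt\theta,\qquad\mathbb E|\Phi(x)|^4\le C\theta^2,\qquad\mathbb E\|\Phi\|_\flat^2\le C\nu. \tag{8}$$

By symmetry, $e$ is an eigenvector of $\sum_yp^s_yD(y)$, and this matrix is within $C\sqrt\theta$ of $\bar D$. So on each mode with $\beta_j\ge2$, the multiplier maps $e$ to $be+O(\sqrt\theta)$ for some $b\ge1/2$. Since $|\langle\xi(1),e\rangle|\ge c$, Parseval's identity and (6) give $\operatorname{Var}\langle e,\Phi(x)\rangle\ge c\theta$.

The summands of $\langle e,\Phi(x)\rangle$ are bounded by $C\nu$. The Berry–Esseen theorem therefore applies with error $C\theta^{1/4}$, and

$$\mathbb P\big(\langle e,\Phi(x)\rangle<-5\sqrt\theta\big)\ge c\quad\text{for all }x. \tag{9}$$

*Step 3: an upper bound for the objective.* We show that

$$\mathbb E\big[J(\hat F)-\tfrac12\|\xi\|_n^2-L(\Phi)\big]\le C\theta^{9/8}. \tag{10}$$

Take $r_i=\xi_i+D_i\Phi(X_i)$. Then $h^r(X_i)=-r_i-\chi_i$, where $\chi_i=n^{-1}\sum_{j\ne i}K^\sharp(X_i,X_j)r_j$. We claim that

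$$\mathbb E|\chi_1|^2\le C\theta^{5/4},\qquad\mathbb E|\chi_1|^4\le C. \tag{11}$$

Put $a_j=K^\sharp(X_1,X_j)/n$, so that $|a_j|\le1$ and $\sum_{j\ge2}\mathbb E[a_j^2\mid X_1]\le3\theta^{5/4}$. Let $\Phi_j$ be $\Phi$ without its summands $1$ and $j$. Then

$$\chi_1=\sum_{j\ge2}a_j\Big[\xi_j-\frac1nD_jS(0)\xi_j-\frac1nD_jS(X_j-X_1)\xi_1\Big]+\sum_{j\ge2}a_jD_j\Phi_j(X_j).$$

Given $(X_1,Y_1)$, the first sum has independent terms bounded by $C|a_j|$. The conditional means of its three parts are at most $C\beta_V\sqrt\theta$, $C\beta_V\nu$ and $C\|K^\sharp(x,\cdot)\|_2\|S\|_2/n\le C\theta^{9/8}$. So the first sum obeys (11).

In the second sum, decoupling lets us build the $\Phi_j$ from an independent sample. Given that sample and $X_1$, the terms are independent. The operator of $K^\sharp$ acts on each $\Phi_j$ as multiplication by $\beta_V$, so the conditional mean is $\beta_V\bar Dn^{-1}\sum_j\Phi_j(X_1)$. This has $L_4$ norm at most $C\theta^{3/4}$. The moment bound in (8) also holds for $\Phi_j$, so the centered sum has second moment at most $C\theta^{9/4}$ and fourth moment at most $C\theta^2$. This proves (11).

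Let $c_0$ be the constant of Lemma 6. Let $R$ be the function of least $\|\cdot\|_\sharp$-norm with

$$R(X_i)=\chi_i-(I-D_i)\Phi(X_i)\,1\{|\Phi(X_i)|>c_0\}.$$

Deleting one summand changes $\Phi$ by at most $C\nu$ uniformly. Hence $\mathbb E|\Phi(X_i)|^4\le C\theta^2$, and $R(X_i)$ also obeys (11). Apply Lemma 7 below, and split according to whether $s_1^{-\theta}\le2$. This gives

$$\mathbb E\|R\|_\sharp^2\le C\,\mathbb E\big[|R(X_1)|^2s_1^{-\theta}\big]\le C\theta^{5/4}+C\Big(\int_0^{2^{-1/\theta}}t^{-2\theta}dt\Big)^{1/2}\le C\theta^{5/4}.$$

For $F=\Phi+(h^r+R)$, the vector $w_i=F(X_i)+\xi_i$ satisfies $D_iw_i=0$ and $|w_i|\le c_0$. By Lemma 6, its loss equals $\langle\xi_i,w_i\rangle=\langle r_i,w_i\rangle$. Therefore (7) gives

$$J(\hat F)\le\tfrac12\|\xi\|_n^2+L(\Phi)+\tfrac12(P_n-P)|D\Phi|^2-\tfrac12\mathcal E(r)+\tfrac12\|R\|_\sharp^2+\Big\langle\pi_n,\int F\Big\rangle .$$

The expectation of the last term tends to zero. Deleting one summand of $\Phi$ shows that $|\mathbb E(P_n-P)|D\Phi|^2|\le C\nu\sqrt\theta$.

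It remains to bound

$$\mathbb E\,\mathcal E(r)=\mathbb E\langle\bar\xi+D_1\Phi(X_1),\chi_1\rangle+\mathbb E\langle\xi_1-\bar\xi,\chi_1\rangle .$$

The first term is $O(\theta^{9/8})$ by (11). In the second, only the part of $\chi_1$ containing $\xi_1$ contributes, and its conditional mean was shown to be $O(\theta^{9/8})$. This proves (10).

*Step 4: a lower bound for the objective.* Put $\tau=\theta^{1/4}$ and $\eta=\theta^{1/8}$, and define Huber's function

$$H(w)=\max_{|u|\le\tau}\{\langle u,w\rangle-|u|^2/2\}.$$

It is $\tau$-Lipschitz, and

$$b|w|\le H(w)+b^2/2\qquad(0\le b\le\tau). \tag{12}$$

Write $\hat F=F^\flat+F^\sharp$. Let $u_i$ attain the maximum in $H(D_iF^\flat(X_i))$, and now put $r=\xi+u$. Then $u_i=D_iu_i$ and $|u_i|^2\le2H(D_iF^\flat(X_i))$. Lemma 6 gives $\tilde l(Y_i,w)\ge\langle r_i,w\rangle$ for all $w$.

Apply Lemma 4 to the centered variables $\xi_i-\bar\xi$, with perturbation $\bar\xi+u$. By (6), $Z$ is negligible. So, up to a negligible term, $\frac12\mathcal E(r)\le\eta\|u\|_n^2$.

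The same lemma gives $\|h^{\bar\xi+u}\|_\sharp^2\le2\|\bar\xi+u\|_n^2+Z$. We also have $\mathbb E\|h^{\xi-\bar\xi}\|_2^2\le C\theta^{5/4}$ and $\|\cdot\|_2^2\le\beta_V\|\cdot\|_\sharp^2$. Thus, up to a negligible term,

$$\|F^\sharp\|_2^2\le\tfrac\eta2\|u\|_n^2+\tfrac12\|F^\sharp-h^r\|_\sharp^2 .$$

Inserting these bounds in (7) gives, up to a negligible term,

$$J(\hat F)-\tfrac12\|\xi\|_n^2\ge P_n\langle\xi,F^\flat\rangle+(1-3\eta)P_nH(DF^\flat)+\tfrac12\|F^\flat\|_\flat^2+\tfrac12\|F^\sharp\|_2^2-|\pi_n|\|F^\flat\|_1. \tag{13}$$

Next we replace $P_nH$ by $PH$. Symmetrization and contraction reduce the process $(P-P_n)H(DF)$ to $C\tau\int\langle G,F\rangle$, where $G=n^{-1}\sum_i\boldsymbol\sigma_i\sum_{j\le V}\varphi_j(X_i)\varphi_j$. Apply Lemma 8 below to the coordinates of $G$. Its norm satisfies $\int\langle h,F\rangle\le\|h\|_*\|F\|_\flat$, so

$$\mathbb E\sup_F\big\{(P-P_n)H(DF)-C\tau\theta^{1/3}\|F\|_1-\theta\|F\|_\flat^2\big\}\le C\theta^2. \tag{14}$$

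Apply Lemma 8 also to $\Phi-\mathbb E\Phi$, and add back the constant $\mathbb E\Phi$. This gives a function $\phi$ with $|\phi|\le\tau/2$ and $\mathbb E\|\Phi-\phi\|_*^2\le C\theta^3$. In particular, $\mathbb E\|\phi\|_2^2\le C\theta$.

Put $\mathcal N=\int H(F^\flat-\phi)$. In the definition of $H(DF^\flat)$, restrict $u$ to the form $D\phi+u'$, with $u'=Du'$ and $|u'|\le\tau/2$. Since $\bar D\succeq cI$ and $\min_yp_y\ge c$, we get

$$PH(DF^\flat)\ge\int\langle\bar D\phi,F^\flat\rangle-\tfrac12\int\langle\bar D\phi,\phi\rangle+c\mathcal N. \tag{15}$$

We insert (14) and (15) into (13), and bound the resulting errors as follows.

- By (12), removing the factor $1-3\eta$ costs at most $C\eta(\|\phi\|_2^2+\mathcal N)$.
- The coefficient of $\|F^\flat\|_1$ is at most $C\theta^{7/12}$. By (12), this term costs at most $C\theta^{7/12}\|\phi\|_2+C\theta^{7/6}$, plus a quarter of the term $c\mathcal N$ in (15).
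- Replacing $\phi$ by $\Phi$ in the two integrals of (15) costs at most $\theta\|F^\flat\|_\flat^2$, plus a negligible term.
- We have $\theta\|F^\flat\|_\flat^2\le2\theta\|F^\flat-\Phi\|_\flat^2+2\theta\|\Phi\|_\flat^2$, and the last term is negligible by (8).

The normal equations for $\Phi$ give

$$P_n\langle\xi,F^\flat\rangle+\int\langle\bar D\Phi,F^\flat\rangle-\tfrac12\int\langle\bar D\Phi,\Phi\rangle+\tfrac12\|F^\flat\|_\flat^2=L(\Phi)+\tfrac12\|F^\flat-\Phi\|_\flat^2 .$$

Hence, up to a negligible term,

$$J(\hat F)-\tfrac12\|\xi\|_n^2-L(\Phi)\ge c\mathcal N+\tfrac12\|F^\sharp\|_2^2. \tag{16}$$

*Step 5: conclusion.* By (10) and (16), both $\mathcal N$ and $\|F^\sharp\|_2^2$ are negligible. Since $H(w)\ge\theta/2$ for $|w|\ge\sqrt\theta$, Markov's inequality gives

$$\mathbb E\,Q\big(|\hat F-\Phi|>3\sqrt\theta\big)\le C\theta^{1/12}.$$

Together with (9), this yields $\mathbb E\,Q(\langle e,\hat F\rangle<0)\ge c$. Because $v_1=v_2$, class 2 has a strictly higher score than class 1 on that set. The regret there is at least $\sqrt\theta$. ■

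The first supporting lemma supplies a nondegenerate tie at every level of smoothing.

**Lemma 6.** *Let $p^s$ be the probability vector proportional to $(1,\dots,1,s)$. For every $\epsilon>0$ there are $s\in\{1,\frac12\}$, vectors $v,\xi(y)\in\mathcal V$ of norm at most $C$, and orthogonal projections $D(y)$ of $\mathcal V$, with the following properties. They are equivariant under exchange of classes 1 and 2, and*

$$\sum_yp_y^s\xi(y)=0,\qquad\sum_yp^s_yD(y)\succeq cI,\qquad|\langle\xi(1),e_1-e_2\rangle|\ge c.$$

*With $z(y)=v-\bar\epsilon\xi(y)$ and a constant $c_0=c_0(m)>0$,*

$$\tilde l(y,w):=\frac{\epsilon}{\bar\epsilon^2}\big[l(y,z(y)+\bar\epsilon w)-l(y,z(y))\big]\ge\langle\xi(y),w\rangle+c_0|D(y)w|\quad\text{for all }w\in\mathcal V.$$

*Equality holds when $D(y)w=0$ and $|w|\le c_0$.*

The second bounds the cost of interpolation uniformly in $d$. It compares the kernel with compactly supported ones, a classical device for interpolation matrices; compare Ball (1992).

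**Lemma 7.** *Let $\delta_i$ be the distance from $X_i$ to its nearest neighbor, and let $s_i=\min(1,nv_d\delta_i^d)$. Then $\mathbb P(s_i\le t)\le t$ for $t<1$. Any values $b_1,\dots,b_n\in\mathcal V$ have an interpolant $R$ with $\|R\|_\sharp^2\le Cn^{-1}\sum_i|b_i|^2s_i^{-\theta}$.*

**Proof.** The first statement is a union bound.

For the second, let $\psi(x)=(1-2|x|)_+$ and $w=\psi*\psi/\int\psi^2$ on $\mathbb R^d$. Then $w(0)=1$, $w$ vanishes outside the unit ball, and $0\le\hat w\le v_d$. The function $(2\pi)^{-d}\hat w$ is a radial probability density with second moment

$$\int|\nabla\psi|^2\Big/\int\psi^2=2(d+1)(d+2)\le12d^2 .$$

Put $r_n=(nv_d)^{-1/d}$, and define a kernel on the torus by $k_0(x)=\int_0^{r_n}w(x/r)\,d(r/r_n)^a$. In the Gram matrix of $w(\cdot/r)$, the points with $\delta_i>r$ form a separate identity block, and the remaining block is positive semidefinite. So the Gram matrix of $k_0$ dominates $\operatorname{diag}(s_i^\theta)$.

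The Fourier coefficients of $k_0$ are $\int_0^{r_n}r^d\hat w(r\omega)\,d(r/r_n)^a\le\theta/n$. Extending the integral to infinity and using $a\le2$ also gives

$$\hat k_0(\omega)\le\frac\theta{N(\omega)}\Big(\frac{\sqrt{12}\,d}{r_n|\omega|}\Big)^a\le C\theta n^\theta N(\omega)^{-1-\theta}.$$

Here we used $r_n|\omega|=2\pi v_d^{-2/d}(N(\omega)/n)^{1/d}$ and $2\pi v_d^{-2/d}\ge d/3$.

Use the first bound where $\hat k\ge\mu_V$, and the second elsewhere. By (5) and (6), $\hat k_0\le C\hat K^\sharp/n$. Hence the Gram matrix of $K^\sharp$ dominates $cn\operatorname{diag}(s_i^\theta)$, and inverting gives the claim. ■

The last lemma makes the noise uniformly bounded while barely changing its low frequencies. This is what permits arbitrarily small $\epsilon$. The repeated truncation is in the spirit of de Leeuw, Kahane, and Katznelson (1977).

**Lemma 8.** *Let $A_1,\dots,A_n$ be i.i.d. centered random elements of $\operatorname{span}(\varphi_1,\dots,\varphi_V)$. Suppose that $\|A_i\|_2\le C\sqrt V/n$ and $\mathbb E(\int hA_i)^2\le C\|h\|_2^2/n^2$ for all $h$. Put $G=\sum_iA_i$ and $\|h\|_*^2=\sum_j(1+\beta_j)(\int h\varphi_j)^2$. Then there is a random function $\phi$ with*

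$$\|\phi\|_\infty\le C\theta^{1/3},\qquad\mathbb E\|G-\phi\|_*^2\le C\theta^3 .$$

**Proof.** The squared distance to a convex set is a convex function. By Jensen's inequality we may therefore subtract independent copies, and assume that the $A_i$ are symmetric.

Let $\nu_j=2^{-j}\nu$ and $t_j=\nu_j^{4/9}$. Let $\Pi_j$ project on the first $\lfloor2^{-j}V\rfloor$ basis functions. Point evaluation on its range has norm at most $\sqrt{2\nu_jn}$. Let $\psi_j$ be the odd function with $\psi_j'(z)=\min\{1,(|z|/t_j-1)_+\}$. Define

$$G_0=G,\qquad G_{j+1}=\Pi_{j+1}\psi_j(G_j),\qquad\phi=\sum_j\big(G_j-\psi_j(G_j)\big).$$

The sum is finite, and

$$\|\phi\|_\infty\le2\sum_jt_j\le C\theta^{1/3},\qquad G-\phi=\sum_j(I-\Pi_{j+1})\psi_j(G_j).$$

Each map $G\mapsto G_j[G]$ is odd and 1-Lipschitz in $L_2$. Fix $b$ in the range of $\Pi_0$, and put $\Delta_j=G_j[b+A_1]-G_j[b]$. Then $\|\Delta_j\|_2\le C\sqrt V/n$. We claim that

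$$\mathbb E\Big(\int h\Delta_j\Big)^2\le L_j^2\|h\|_2^2/n^2\quad\text{for all }h,\qquad\text{with }\sup_jL_j\le C. \tag{17}$$

The inequality holds for $j=0$ by assumption. Suppose that it holds for $j$. Then $\mathbb E\Delta_j(x)^2\le2L_j^2\nu_j/n$. With $h'=\Pi_{j+1}h$, Taylor's formula gives

$$\Big|\int h\Delta_{j+1}-\int h'\psi_j'(G_j[b])\Delta_j\Big|\le\frac1{2t_j}\int|h'|\Delta_j^2\le\frac1{2t_j}\|\Delta_j\|_2\|h'\Delta_j\|_2 .$$

So we can take $L_{j+1}=L_j(1+C\sqrt{\nu\nu_j}/t_j)$. The product of these factors is bounded, which proves (17).

Now $G_j(x)$ has mean zero by oddness. Consider its Doob martingale with respect to $A_1,\dots,A_n$, and apply the preceding bounds with $b=\sum_{i'\ne i}A_{i'}$. The increments are at most $C\sqrt{\nu\nu_j}$, and the predictable variation is at most $C\nu_j$. Therefore $\mathbb E|G_j(x)|^{72}\le C\nu_j^{36}$, and

$$\mathbb E\|\psi_j(G_j)\|_2^2\le Ct_j^{-70}\nu_j^{36}\le C\nu_j^4 .$$

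By (6), $\|(I-\Pi_{j+1})h\|_*\le C2^j\|h\|_2$. Minkowski's inequality now gives $(\mathbb E\|G-\phi\|_*^2)^{1/2}\le C\sum_j2^j\nu_j^2\le C\theta^{3/2}$. ■

## Appendix A.

For OvR, the subgradients of $l(y,\cdot)$ have the form $\sum_{j\ne y}\alpha_je_j-\alpha_ye_y$. For WW and CS they have the form $\sum_{j\ne y}\alpha_j(e_j-e_y)$.

For OvR and WW, each weight lies in $[0,1]$. It equals 1 if its hinge argument is positive, and 0 if that argument is negative. For CS, the weights are nonnegative and supported on the maximal nonnegative hinge arguments. Their sum is at most 1, and equals 1 when the loss is positive.

**Proof of Lemma 1.** Let $i$ maximize $p_i$. We may assume $i\ne j$. Put $e=e_j-e_i$. A differentiable convex function that is invariant under exchange of coordinates $i$ and $j$ has a nonnegative derivative at $w$ in direction $e$. This applies to $l_\epsilon(y,\cdot)$ for $y\ne i,j$, and to $l_\epsilon(i,\cdot)+l_\epsilon(j,\cdot)$. Hence

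$$\Big\langle\sum_yp_yg_\epsilon(y,w),e\Big\rangle\ge(p_i-p_j)t,\qquad t=\langle g_\epsilon(i,w),e\rangle .$$

The point $z=w-\epsilon g_\epsilon(i,w)$ satisfies $z_i-z_j\le\epsilon t$. If $z_i-z_j<1$, the description of the subgradients gives $t\ge1$. Otherwise $t\ge1/\epsilon$. ■

**Proof of Lemma 5.** We first assign to each $w\in\mathcal V$ a point $w'\in\mathcal B$ such that

$$\langle g_\epsilon(y,w'),w-w'\rangle\ge0\quad\text{for all }y. \tag{18}$$

Write $g=g_\epsilon(y,w')$ and $z=w'-\epsilon g$.

For OvR, clip each coordinate to $[-1,1]$. If $w_j'=1$, then $g_j<0$ would force $z_j>1$, which is incompatible with $g\in\partial l(y,z)$. Likewise $g_j\le0$ if $w_j'=-1$. This gives (18).

For WW and CS, shrink every gap larger than 1 between consecutive ordered coordinates to 1, and recenter. Up to a constant vector, $w-w'$ is a nonnegative combination of indicators $1_U$, where $U$ is the set of coordinates above a shrunken gap. If $y\notin U$, then $\langle g,1_U\rangle\ge0$. If $y\in U$ and $j\notin U$, then $\alpha_j>0$ would force $z_y-z_j>1$, which is impossible. So in that case $\langle g,1_U\rangle=0$, and (18) follows.

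By (18), the minimum of $\sum_yp_yl_\epsilon(y,\cdot)$ is attained in $\mathcal B$. On $\mathcal B$ we have $|g_\epsilon(y,w)|\le\operatorname{dist}(w,\{l(y,\cdot)=0\})/\epsilon\le1/2$. A subgradient at a point of positive loss has norm at least 1. Therefore

$$|g_\epsilon(y,w)|<1\quad\Longrightarrow\quad l_\epsilon(y,w)=\frac\epsilon2|g_\epsilon(y,w)|^2=\frac1{2\epsilon}\operatorname{dist}^2\big(w,\{l(y,\cdot)=0\}\big). \tag{19}$$

This proves the statement about $v$.

Take $M=\max_{y,\,w\in\mathcal B}l(y,w)+2\epsilon_1m^2$. The Bregman divergence of $l_\epsilon(y,\cdot)$ is at least $\epsilon/2$ times the squared difference of its gradients. Together with (18) and the optimality of $v$, this gives

$$\min\{l_\epsilon(y,w),M\}-l_\epsilon(y,w')\ge\tfrac\epsilon2|g_\epsilon(y,w)-g_\epsilon(y,w')|^2,$$

$$\sum_yp_y[l_\epsilon(y,w')-l_\epsilon(y,v)]\ge\tfrac\epsilon2\sum_yp_y|g_\epsilon(y,w')-g_\epsilon(y,v)|^2 .$$

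Averaging the first inequality over $y$ and adding the second yields $P\delta_f\ge\frac14P|u_f|^2$.

Finally, if $|u_f|\ge1/2$, then $|\delta_f|\le M\le2M|u_f|$. Otherwise (19) applies at both $f$ and $v$, and gives $|\delta_f|\le\epsilon_1|u_f|$. ■

**Proof of Lemma 6.** We exhibit $v$ and vectors $g(y)$ in the relative interior of $\partial l(y,v-\epsilon g(y))$, with $\sum_yp^s_yg(y)=0$. We then set $\xi(y)=\epsilon g(y)/\bar\epsilon$, and let $D(y)$ project on the linear space parallel to that subdifferential.

*OvR.* In coordinate $j$, write $p=p_j^s\le2/5$ and put

$$\alpha^+=\min\{1,2(1-p)/\epsilon\},\qquad\alpha^-=\alpha^+p/(1-p),\qquad v_j=-1+\epsilon\alpha^- .$$

Let $g_j(j)=-\alpha^+$, and $g_j(y)=\alpha^-$ for $y\ne j$. Then $z_j(y)=-1$ for $y\ne j$, and $z_j(j)=\min\{1,-1+\epsilon/(1-p)\}$. The relative interior requirement fails only at $\epsilon=2(1-p_j^s)$. These exceptional values are different for the two choices of $s$.

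For WW and CS, let $v$ be the zero-sum projection of $-be_m$, with $b$ specified below. We call the differences $z_y(y)-z_j(y)$ the margins of label $y$.

*WW, $s=1$, $\epsilon>1/m$.* Take $b=0$ and all weights equal to $1/(m\epsilon)$. All margins equal 1.

*WW, $s=\frac12$, $\epsilon<1/(m-\frac12)$.* Take $b=1-(m-1)\epsilon$. All weights equal 1, except that $\alpha_m=\frac12$ for the labels $y<m$. These labels have margin 1 against class $m$, and margin $(m-\frac12)\epsilon<1$ against the others. Label $m$ has margins $(2m-1)\epsilon-1<1$.

*CS, $s=1$, $\epsilon\ne(m-1)/m$.* Take $b=0$ and all weights equal to $\min\{1/(m-1),1/(m\epsilon)\}$. Either the margins are equal and below 1 and the weights sum to 1, or the margins equal 1 and the weights sum to less than 1.

*CS, $s=\frac12$, $\epsilon$ near $(m-1)/m$.* Give label $m$ the weights $1/(m-1)$. For a label $y<m$, put weight $\alpha=1/(2m-2)$ on class $m$, and weight $\alpha'=(1/\epsilon-\alpha)/(m-1)$ on each other class. Take $b=\epsilon(\alpha'-\alpha)$. The labels $y<m$ then have margins 1. At $\epsilon=(m-1)/m$ their weights sum to less than 1, and label $m$ has margins $1-b<1$. These strict inequalities persist nearby.

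In every case $\sum_yp_y^sg(y)=0$, the construction is symmetric in classes 1 and 2, and the ranges of the $D(y)$ span $\mathcal V$. The last fact uses $m\ge3$.

For each loss, the listed open ranges of $\epsilon$ cover $(0,\infty)$. Shrink them slightly at their finite positive endpoints, so that they still cover. The formulas then give the following bounds, uniformly in $\epsilon$:

- $|v|\le C$ and $|g(y)|\le C\bar\epsilon/\epsilon$;
- $|\langle g(1),e_1-e_2\rangle|\ge c\bar\epsilon/\epsilon$;
- $g(y)$ is at distance at least $c\bar\epsilon/\epsilon$ from the relative boundary of its subdifferential;
- every inactive affine piece of $l(y,\cdot)$ at $z(y)$ has slack at least $c$.

The third bound gives the inequality for $\tilde l$, and the fourth gives the case of equality. ■
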